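# Neural network approximation of the $p$-Laplace equation on high-dimensional cubes: polynomial dependence on the dimension and the cost of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence rates of physics-informed neural networks for the $p$-Laplace equation require a smooth solution and deteriorate with the dimension. We study the Dirichlet problem on $(-1,1)^d$, with normalized measure, for $1<p<\infty$. The source is $-\operatorname{div}F$ and the boundary values are those of $G$, where $F$ and $\nabla G$ are bounded by one and $S$-Lipschitz, and $S\ge d$. We prove that if $F$ and $G$ are tanh networks of size $S$, then a tanh network of size $\exp(\varepsilon^{-C})S^C$ approximates the solution to accuracy $\varepsilon$ in $W^{1,p}$. The constant $C$ depends only on $p$, and nothing is assumed about the solution. The network comes from an explicit random formula that uses the data only through evaluations. For methods of this kind, the exponential factor is unavoidable when $p\neq2$: in a suitable dimension $d\le S=1/\varepsilon$, they need $\exp(\varepsilon^{-c})$ evaluations even for the $L^1$ error. For $p=2$, polynomially many suffice.

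## 1 Introduction

A principal reason for solving partial differential equations with neural networks is the hope of reaching dimensions where meshes are unaffordable. This hope has been justified for the Poisson equation by Grohs and Herrmann [10] and Beznea et al. [3], for linear elliptic equations with Barron coefficients by Chen, Lu and Lu [6], and for semilinear heat equations in [12]. Recent Monte Carlo results also cover gradient-dependent semilinear terms [18]. In all these problems the principal part is linear.

For the $p$-Laplace equation, Choi, Ko and Kwon [7] introduced a loss for physics-informed neural networks (PINNs) that measures the residual in $W^{-1,p'}$. Their Céa lemma bounds the error by an optimization error and the best approximation error in $W^{1,p}$. They estimate the latter by $n^{-(k-1-\tau)/d}$ for $n$ parameters and any $\tau>0$, assuming that the solution lies in $W^{k,p}$. The rates of Kaltenbach and Zeinhofer [14] for the deep Ritz method are of the same type. Such bounds require $n$ to be exponential in $d$. Barron spaces are suggested in [7] as a remedy, but we know of no Barron regularity theorem for this equation. High-dimensional computations, such as the ten-dimensional example in [11], therefore lie outside the available analysis.

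The closest earlier result is due to Marwah, Lipton, Lu and Risteski [15]. They treat variational problems on the cube whose Lagrangian is uniformly convex in the gradient, has a bounded Hessian, and acts in a controlled way on Barron functions. Their bound is a power of $d$ whose exponent tends to infinity as $\varepsilon\to0$. The $p$-energy does not satisfy these hypotheses when $p\ne2$.

We work on the cube with normalized measure. The source is $-\operatorname{div}F$ and the boundary datum is $G$, where $F$ and $\nabla G$ are bounded by one and $S$-Lipschitz, with $S\ge d$. Our contributions are the following.

1. **Polynomial dependence on the dimension.** For every $1<p<\infty$, an explicit random formula of size $\exp(\varepsilon^{-C})S^C$ approximates the solution to accuracy $\varepsilon$ in $W^{1,p}$ (Theorem 4.4). If the data are tanh networks of size $S$, the formula can be converted into a tanh network (Corollary 4.5). The power of $S$ does not depend on the accuracy, and neither smoothness nor nondegeneracy of the solution is assumed.

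2. **Parametric problems.** For network data depending on parameters, one network of the same size treats all parameters and exponents outside a set of measure $\varepsilon$. The range of exponents may contain $2$ (Theorem 5.1).

3. **Necessity of the exponential factor.** For every $p\neq2$, a method that accesses the data by evaluation needs $\exp(\varepsilon^{-c})$ evaluations in some dimension $d\le S=1/\varepsilon$ (Theorem 6.4). For $p=2$, the cost is polynomial.

The exponents $c$ and $C$ are not matched. The lower bound counts evaluations, and does not restrict networks whose weights depend on the data in an arbitrary way. We make no claim about gradient-based training.

Several ideas come from earlier work. Converting a descent method into a network is the strategy of [6, 15], and the sampling argument is Maurey's [16]. Writing $|\nabla v|^p$ as an average over directions is familiar from [4], and random differences are used numerically in [5]. Test functions obtained by projecting a power of a gradient go back to Iwaniec and Sbordone [13]. The decoy edges in our lower bound adapt an idea of Behnezhad, Roghani and Rubinstein [2] for maximum matchings.

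Section 2 collects the tools. Section 3 constructs a descent method from the dual residual, and Section 4 turns it into a network. Section 5 treats parameters, Section 6 proves the lower bound, and Section 7 concludes.

## 2 Preliminary

### 2.1 Notations and auxiliary results

Let $\Omega=(-1,1)^d$ with $d\ge2$, and let $\mathbb T=(\mathbb R/4\mathbb Z)^d$. The norms $\|\cdot\|_q$ refer to uniform probability measures and to the Euclidean length of vectors. We put $\|v\|_{W^{1,q}}=\|v\|_q+\|\nabla v\|_q$.

Positive constants $c,C$ depend only on the Lebesgue exponents involved, and never on $d$. In Sections 2–5 they are uniform for exponents in compact subsets of $(1,\infty)$.

For scalars or vectors, set
$$\phi_p(e)=|e|^{p-2}e,\qquad \mathcal B_p(e,e')=\tfrac1p|e|^p-\tfrac1p|e'|^p-\phi_p(e')\cdot(e-e').$$
We use the standard inequalities (see, e.g., [9])
$$\mathcal B_p(e,e')\asymp(|e|+|e'|)^{p-2}|e-e'|^2,\qquad |\phi_p(e)-\phi_p(e')|\le C(|e|+|e'|)^{p-2}|e-e'|.\tag{2.1}$$
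By Hölder's inequality, on bounded subsets of $L^p$ they give
$$\|\phi_p(U)-\phi_p(U')\|_{p'}\le C\|U-U'\|_p^{\min\{1,p-1\}},\qquad \|U-U'\|_p^{\max\{p,2\}}\le C\|\mathcal B_p(U,U')\|_1.\tag{2.2}$$

**Theorem 2.1 (Riesz transforms; Stein [17], Arcozzi [1]).** *For $1<q<\infty$ and every $v\in L^q(\mathbb T)$ of mean zero, $\|\nabla(-\Delta)^{-1/2}v\|_q\le C\|v\|_q$, with $C$ independent of $d$.*

If $Z_1,\dots,Z_N$ are independent copies of a random element $Z$ of $L^q$, the Marcinkiewicz–Zygmund inequality and Fubini's theorem give
$$\mathbb E\Big\|\frac1N\sum_jZ_j-\mathbb EZ\Big\|_q\le CN^{-\min\{1/2,\,1/q'\}}\big(\mathbb E\|Z\|_q^q\big)^{1/q}.\tag{2.3}$$

### 2.2 The $p$-Laplace equation and its data

For $S\ge\max\{d,3\}$, let $\mathcal D(d,S)$ consist of the pairs $(F,G)$ such that $F$ and $\nabla G$ are $S$-Lipschitz vector fields on $\overline\Omega$ of length at most one. The weak solution $u^*\in G+W_0^{1,p}(\Omega)$ is defined by $R(u^*)=0$, where
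$$R(v)=-\operatorname{div}\big(\phi_p(\nabla v)-F\big)\in W^{-1,p'}(\Omega).$$
Testing with $u^*-G$ gives $\|\nabla u^*\|_p\le C$. By homogeneity, larger bounded data are covered if errors are measured relative to $\|F\|_\infty^{1/(p-1)}+\|\nabla G\|_\infty$.

The loss of [7] is
$$\mathcal L(v)=\|R(v)\|_{W^{-1,p'}}^{\max\{1,1/(p-1)\}}+\|v-G\|_{W^{1-1/p,p}(\partial\Omega)}.$$
We norm the trace space by the least $W^{1,p}$ norm of an extension. For each fixed $d$, this is equivalent to the norm used in [7].

### 2.3 Neural networks

A feed-forward tanh network has *size at most $n$* if it has at most $n$ neurons and all weights and biases are bounded by $2^n$.

It is convenient to construct *circuits* first. A circuit is a finite sequence of gates. Each gate is an input, an affine combination of earlier gates, a product of two earlier gates, or $\tanh$ or $\cos$ of an earlier gate. We also allow *data gates*, which evaluate a component of $F$ or $\nabla G$ at a previously computed point of $\overline\Omega$. A circuit has size at most $n$ if it has at most $n$ gates and all coefficients and gate values are bounded by $2^n$.

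A point $x\in\mathbb T$ is passed to a circuit as $(\cos\frac\pi2x_i,\sin\frac\pi2x_i)_i$. A translation therefore costs $O(d)$ gates.

**Lemma 2.2.** *A circuit of size $n\geq2$ on $[-1,1]^k$ without data gates can be approximated to accuracy $\zeta\in(0,1)$ in $C^1$ by a tanh network of size $(n+\log(1/\zeta))^C$.*

*Proof.* This is the usual emulation argument; compare [8]. Each gate operation has first and second derivatives of size $2^{O(n)}$. Hence errors made in the gates are amplified in $C^1$ by at most $2^{n^C}$.

First replace $\cos y$ by the $j$-th iterate of $t\mapsto2t^2-1$ at $1-4^{-j}y^2/2$. This iterate equals $\cos(2^{j+1}\arcsin(2^{-j-1}y))$, so a polynomially large $j$ suffices. In the resulting circuit, express products through squares, and replace the identity and the square by
$$\frac{\tanh(hy)}h,\qquad \frac{\tanh(1+hy)-2\tanh1+\tanh(1-hy)}{h^2\tanh''(1)}.$$
A polynomially large $\log(1/h)$ suffices. The approximate identities carry values between layers. ∎

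We also approximate $\psi=\phi_q$ on $[-M,M]$, $M\geq 2$, by
$$\widehat\psi(t)=\psi(t_0)+\sum_j\big(\psi(t_{j+1})-\psi(t_j)\big)\frac{1+\tanh((t-t_j)/h)}2,\tag{2.4}$$
where $(t_j)$ is a grid of spacing $h$. The error is at most a constant times the modulus of continuity of $\psi$ at scale $h$. Thus uniform accuracy $\zeta$ is achieved with size and Lipschitz constant at most $(M/\zeta)^C$.

## 3 A dimension-free descent method

### 3.1 Two challenges

For $p\neq2$, the energy has no natural Hilbert space, so the preconditioned iteration of [15] is unavailable. In addition, the direct Monte Carlo formula for $\nabla\Delta^{-1}\operatorname{div}$ has a variance that grows with $d$. Nesting it $K$ times leads to a bound of the form $d^{CK}$.

We address the first difficulty with an explicit, nearly optimal test function for the dual norm. We address the second by computing one directional derivative at a time.

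### 3.2 Proposed framework

Let $\mathbb S$ be the sphere of radius $\sqrt d$, and let $Y=\mathbb T\times\mathbb S$. The moments $m_q=\mathbb E_\xi|\xi_1|^q$ satisfy $m_2=1$ and $c\le m_q\le C$. Rotation invariance and differentiation give
$$\mathbb E_\xi|\xi\cdot e|^q=m_q|e|^q,\qquad \mathbb E_\xi[\xi\,\phi_p(\xi\cdot e)]=m_p\phi_p(e).\tag{3.1}$$
Define operators from functions on $\mathbb T$ to functions on $Y$ by
$$Dv(x,\xi)=\xi\cdot\nabla v(x),\qquad D_hv(x,\xi)=\frac{v(x+h\xi)-v(x)}h.$$
Then $D^*J=-\operatorname{div}\mathbb E_\xi[\xi J]$ and $D^*D=-\Delta$. With $P_t=e^{t\Delta}$ acting in $x$, the orthogonal projection onto the range of $D$ is
$$\Pi=D(-\Delta)^{-1}D^*=\int_0^\infty DP_tD^*\,dt.$$

**Lemma 3.1.** *For $1<q<\infty$, the operator norms on $L^q$ satisfy*
$$\|\Pi\|\le C,\qquad \|DP_t\|+\|D_hP_t\|\le \frac{Ce^{-ct}}{\sqrt t},\qquad \|(D-D_h)P_t\|\le \frac{C}{\sqrt t}\Big(\frac h{\sqrt t}\Big)^{c}.$$
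*The adjoints obey the same bounds. Moreover, $\|\Pi P_T\|\le Ce^{-cT}$ for $T\ge1$, and $\|v\|_{W^{1,q}}\le C\|Dv\|_q$ for $v$ of mean zero.*

*Proof.* We have $\Pi=\mathcal R\mathcal R^*$ with $\mathcal R=D(-\Delta)^{-1/2}$. The first bound follows from Theorem 2.1 and (3.1).

For a standard Gaussian vector $z$,
$$\nabla P_tv(x)=(2t)^{-1/2}\,\mathbb E\big[z\,v(x+\sqrt{2t}z)\big].\tag{3.2}$$
Pairing with a unit vector and using Hölder's inequality gives $|\nabla P_tv|^q\le Ct^{-q/2}P_t|v|^q$. Jensen's inequality gives $\|D_hv\|_q\le\|Dv\|_q$. Thus $DP_t$ and $D_hP_t$ have norm at most $Ct^{-1/2}$ for every $q$.

On $L^2$, Plancherel's theorem improves this to $Ct^{-1/2}e^{-t}$, since nonzero frequencies satisfy $|k|^2>2$. It also gives $\|(D-D_h)P_t\|\le Ch/t$, since the symbol of $D-D_h$ is bounded by $h(\xi\cdot k)^2/2$. Riesz–Thorin interpolation proves the displayed bounds, and duality gives those for the adjoints.

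The last two assertions follow from $\Pi P_T=\int_T^\infty DP_tD^*\,dt$ and $v=\int_0^\infty P_tD^*Dv\,dt$. ∎

We transfer the Dirichlet problem to $\mathbb T$ by odd reflection. Let $\varpi$ be the $4$-periodic function equal to $t$ on $[-1,1]$ and to $2-t$ on $[1,3]$, applied coordinatewise. For $w\in W_0^{1,p}(\Omega)$ and a vector field $A$, put
$$\widetilde w(x)=w(\varpi x)\prod_j\varpi'(x_j),\qquad \widetilde A_i(x)=A_i(\varpi x)\prod_{j\ne i}\varpi'(x_j).\tag{3.3}$$
Reflection preserves norms and commutes with $\nabla$ and $\phi_p$. Define
$$a=\xi\cdot\widetilde{\nabla G},\qquad b=m_p\,\xi\cdot\widetilde F,\qquad w^*=u^*-G,\qquad J^*=D\widetilde{w^*}.$$
For $J\in L^p(Y)$, define
$$\mathcal E(J)=\tfrac1p\|a+J\|_p^p-\langle b,J\rangle,\qquad \rho(J)=\Pi\mathcal E'(J)=\Pi\big(\phi_p(a+J)-b\big).$$
The function $\rho$ represents the dual residual of [7], with constants independent of $d$.

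**Proposition 3.2.** *For $w\in W_0^{1,p}(\Omega)$, we have $\|R(G+w)\|_{W^{-1,p'}}\asymp\|\rho(D\widetilde w)\|_{p'}$. In particular, $\rho(J^*)=0$.*

*Proof.* Let $\Sigma=\phi_p(\nabla(G+w))-F$. By (3.1), every $\psi\in W^{1,p}(\mathbb T)$ satisfies
$$\langle\rho(D\widetilde w),D\psi\rangle=m_p\langle\widetilde\Sigma,\nabla\psi\rangle.$$
Taking $\psi=\widetilde\varphi$ with $\varphi\in W_0^{1,p}(\Omega)$ bounds the dual norm from above.

Conversely, for smooth $H$, write $\Pi H=D\psi$. The left side is then $\langle\rho(D\widetilde w),H\rangle$. The right side is unchanged if $\psi$ is replaced by its signed average over the group generated by the reflections $x_i\mapsto2-x_i$. This average is $\widetilde\varphi$ for some $\varphi\in W_0^{1,p}(\Omega)$, and $\|\varphi\|_{W^{1,p}}\le C\|H\|_p$ by Lemma 3.1. ∎

Our descent direction is $\Pi\phi_{p'}(\rho(J))$, for which
$$\big\langle\mathcal E'(J),\Pi\phi_{p'}(\rho(J))\big\rangle=\|\rho(J)\|_{p'}^{p'}.\tag{3.4}$$
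The next result allows errors that take the iterates out of the range of $D$.

**Proposition 3.3.** *For $0<\sigma\le c$, there are $\tau,\eta\in[\sigma^C,1]$ and $K\le\sigma^{-C}$, independent of the data, with the following property. If $J_0=0$ and*
$$\big\|J_{j+1}-J_j+\tau\,\Pi\phi_{p'}(\rho(J_j))\big\|_p\le\eta\qquad(0\le j<k)\tag{3.5}$$
*for some $k\le K$, then $\|J_k\|_p\le C$. If $k=K$, then $\|J_K-J^*\|_p^{\max\{p,2\}}\le C\sigma$.*

*Proof.* The set $\mathcal U=\{\mathcal E\le\mathcal E(0)+1\}$ is bounded in $L^p$, and $\mathcal E(0)-\inf\mathcal E\le C_0$. Convexity and $\rho(J^*)=0$ give $\mathcal E(J^*)\le\mathcal E(0)$.

Put $\alpha=\min\{1,p-1\}$. If $J_j\in\mathcal U$, then (2.2) and (3.4) yield
$$\mathcal E(J_{j+1})\le\mathcal E(J_j)-\tau\|\rho(J_j)\|_{p'}^{p'}+C(\tau^{1+\alpha}+\eta).$$
Choose successively
$$\tau\le c\sigma^{p'/\alpha},\qquad K>2C_0/(\tau\sigma^{p'}),\qquad \eta\le c\min\{\tau\sigma^{p'},\sigma/K\}.$$
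The error term above is then at most $\tau\sigma^{p'}/2$. Summing (3.5) also gives $\|(I-\Pi)J_j\|_p\le C\sigma$.

If $\|\rho(J_j)\|_{p'}\ge\sigma$, the energy decreases by at least $\tau\sigma^{p'}/2$. Otherwise, convexity gives
$$\mathcal E(J_j)-\mathcal E(J^*)\le\langle\rho(J_j),J_j-J^*\rangle+\langle\mathcal E'(J_j),(I-\Pi)J_j\rangle\le C\sigma,$$
and hence $\mathcal E(J_{j+1})\le\mathcal E(J^*)+C\sigma$. In both cases $J_{j+1}\in\mathcal U$, which proves boundedness.

The second case must occur before step $K$, and the resulting energy bound persists afterwards. Therefore
$$\|\mathcal B_p(a+J_K,a+J^*)\|_1=\mathcal E(J_K)-\mathcal E(J^*)-\langle\mathcal E'(J^*),(I-\Pi)J_K\rangle\le C\sigma.$$
We conclude by (2.2). ∎

## 4 Error estimates for approximate solutions

Throughout this section, $0<\zeta<1/2$ and Lipschitz constants refer to $x$. We first replace $\Pi$ by a sum whose length is only polylogarithmic in the dimension.

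**Lemma 4.1.** *Let $1<q<\infty$ and $\Lambda\ge\max\{1,\log d\}$. There is a random operator*
$$\widehat\Pi J(x,\xi)=\sum_{j=1}^Nc_jJ(x+h_j\xi+y_j,\xi_j),\qquad N,|c_j|\le(\Lambda/\zeta)^C,\quad 0\le h_j\le1,$$
*such that $\mathbb P(\|\widehat\Pi J-\Pi J\|_q>\zeta)\le\zeta$ for each continuous, $e^\Lambda$-Lipschitz $J$ with $\|J\|_q\le1/\zeta$.*

*Proof.* It suffices to make the expected error at most $\zeta^2$. Take $t_0=c\zeta^4e^{-3\Lambda}$ and $T=C\log(1/\zeta)$. Since $\|J-P_{t_0}J\|_q\le e^\Lambda\sqrt{2dt_0}$, Lemma 3.1 gives
$$\Big\|\Pi J-\int_{t_0}^TDP_tD^*J\,dt\Big\|_q\le\zeta^2/3.$$

Let $\ell=\log(T/t_0)\le C\Lambda/\zeta$ and $h=\delta\sqrt t$. Writing $P_t=P_{t/2}P_{t/2}$, we obtain
$$\|DP_tD^*-D_hP_tD_h^*\|\le C\delta^c/t.$$
For $\delta=(\zeta/\Lambda)^C$, replacing $D$ by $D_h$ therefore changes the integral by at most $\zeta^2/3$.

The new integral is the expectation of
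$$Z(x,\xi)=\frac{\ell}{\delta^2}\sum_{i,j\in\{0,1\}}(-1)^{i+j}J\big(x+ih\xi-jh\xi'+\sqrt{2t}z,\ \xi'\big),$$
where $\log t$ is uniform on $[\log t_0,\log T]$, $\xi'$ is uniform on $\mathbb S$, and $z$ is Gaussian. Translation invariance gives $(\mathbb E\|Z\|_q^q)^{1/q}\le4\ell\delta^{-2}\|J\|_q$. By (2.3), the average of $(\Lambda/\zeta)^C$ copies has expected error at most $\zeta^2/3$. ∎

Recovering a function from its directional derivatives costs a power of $d$. This step will be performed only once.

**Lemma 4.2.** *For $L\ge2$, there is a random operator*
$$\widehat AJ(x)=\sum_{j=1}^Nc_jJ(x+y_j,\xi_j),\qquad N,|c_j|\le(dL/\zeta)^C,$$
*with the following property. For each continuous $J$ that is bounded by $L$ and $L$-Lipschitz, with probability at least $1-\zeta$,*
$$\|\widehat AJ-\widetilde{w^*}\|_{W^{1,p}(\mathbb T)}\le C\|\Pi J-J^*\|_p+\zeta.$$

*Proof.* Let $T=C\log(L/\zeta)$ and $v_0=\int_0^TP_tD^*J\,dt$. Both $v_0$ and $\widetilde{w^*}$ have mean zero, and $Dv_0=\Pi J-\Pi P_TJ$. By Lemma 3.1, $v_0$ satisfies the asserted estimate with $\zeta/2$ in place of $\zeta$. By (3.2),
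$$v_0(x)=-\int_0^{\sqrt{2T}}\mathbb E\big[(z\cdot\xi')J(x+sz,\xi')\big]\,ds.$$
The integrand and its partial derivatives are bounded by $L|z\cdot\xi'|$, and $z\cdot\xi'$ is Gaussian with variance $d$. Discarding the event $|z\cdot\xi'|>(dL/\zeta)^C$ costs at most $\zeta/4$ in $W^{1,p}$. Now apply (2.3) to the function and each of its $d$ partial derivatives, and use Markov's inequality. ∎

**Lemma 4.3.** *There are circuits $\widehat a,\widehat b$ on $Y$, bounded by $C/\zeta$ and with size and Lipschitz constant at most $(S/\zeta)^C$, such that $\|\widehat a-a\|_p+\|\widehat b-b\|_{p'}\le\zeta$ for all data in $\mathcal D(d,S)$.*

*Proof.* In (3.3), replace $\varpi$ and $\varpi'$ by their Fejér means of order $N$. These take values in $[-1,1]$, are $CN$-Lipschitz, and have $L^1$ error $O(N^{-1/2})$. The resulting errors in $a$ and $b$ are at most $S^CN^{-c}$, so $N=(S/\zeta)^C$ suffices.

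Next compose with the $1$-Lipschitz map $t\mapsto M\tanh(t/M)$. It differs from $t$ by at most $t^2/M$, and $\|a\|_{2p}+\|b\|_{2p'}\le C$ by (3.1). Thus $M=C/\zeta$ suffices. ∎

We can now prove the first main result.

**Theorem 4.4.** *Let $1<p<\infty$ and $0<\varepsilon<1/2$. There is a random circuit $w$ of size at most*
$$\exp(\varepsilon^{-C})\,S^C,\qquad C=C(p),$$
*whose law depends only on $p,d,S,\varepsilon$, such that for every $(F,G)\in\mathcal D(d,S)$,*
$$\mathbb P\big(\|G+w-u^*\|_{W^{1,p}(\Omega)}\le\varepsilon\big)\ge1-\varepsilon.$$
*For $p=2$, size $(S/\varepsilon)^C$ suffices.*

*Proof.* Apply Proposition 3.3 with $\sigma$ a sufficiently large fixed power of $\varepsilon$. Then $K\le\varepsilon^{-C}$. Let $\zeta$ be a still larger fixed power of $\varepsilon$, and let $\Lambda=\varepsilon^{-C_1}\log S$, with $C_1$ chosen below. Starting from $J_0=0$, define
$$H_1=\widehat{\phi_p}(\widehat a+J_k)-\widehat b,\qquad H_2=\widehat\Pi H_1,\qquad H_3=\widehat{\phi_{p'}}(H_2),\qquad J_{k+1}=J_k-\tau\widehat\Pi H_3.$$
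Each $\widehat\Pi$ is an independent sample from Lemma 4.1, with $q=p'$ and $q=p$, respectively. The nonlinearities are the approximations (2.4), of accuracy $\zeta$ on the ranges found next.

*Size.* Let $B=(\Lambda/\varepsilon)^C$ with $C$ large. Since $(p-1)(p'-1)=1$, induction gives the deterministic bounds
$$|J_k|\le B^{k+1},\qquad |H_1|,|H_2|,|H_3|\le B^{C(k+1)}.$$
Each step therefore multiplies the bounds for the size and the Lipschitz constant by at most $B^{CK}$. Starting from Lemma 4.3, all these quantities remain below
$$L=S^CB^{CK^2}.$$
With $C$ independent of $C_1$, we have
$$\log L\le C\log S+\varepsilon^{-C}\log(\Lambda/\varepsilon)\le\Lambda$$
once $C_1$ is large. This verifies the Lipschitz hypothesis of Lemma 4.1. Moreover, the inequality $(\log S)^j\le j!\,S$, with $j=\lceil CK^2\rceil$, gives
$$L\le\exp(\varepsilon^{-C})S^C.\tag{4.1}$$

*Accuracy.* Suppose that the first $k$ steps satisfy (3.5), so that $\|J_k\|_p\le C$. By (2.2), the maps $\phi_p:L^p\to L^{p'}$ and $\phi_{p'}:L^{p'}\to L^p$ are Hölder continuous on bounded sets. By Lemmas 4.1 and 4.3, the next step has error at most $C\zeta^c\le\eta$, except with conditional probability $2\zeta$.

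Proposition 3.3 and Lemma 4.2 now give
$$\|\widehat AJ_K-\widetilde{w^*}\|_{W^{1,p}(\mathbb T)}\le\varepsilon^2/2,$$
except with probability $(2K+1)\zeta\le\varepsilon/2$. By (4.1), the circuit $\widehat AJ_K$ has the asserted size.

The torus consists of $2^d$ reflected copies of $\Omega$. Choose one uniformly at random. By Markov's inequality, the normalized error on it exceeds $\varepsilon$ with probability at most $\varepsilon/2$. Reflecting this copy back to $\Omega$, with the sign in (3.3), defines $w$.

If $p=2$, then $J^*=\Pi(b-a)$, and we apply Lemma 4.2 directly to $\widehat b-\widehat a$. ∎

**Corollary 4.5 (Approximation by networks).** *Let $1<p<\infty$ and $0<\varepsilon<1/2$. Suppose that $(F,G)\in\mathcal D(d,S)$ and that $F$ and $G$ are tanh networks of size at most $S$. Then a tanh network $v$ of size at most $\exp(\varepsilon^{-C})S^C$ satisfies*
$$\|v-u^*\|_{W^{1,p}(\Omega)}\le\varepsilon,\qquad \mathcal L(v)\le C\varepsilon.$$

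*Proof.* Fix a successful realization in Theorem 4.4 for accuracy $\varepsilon/2$. By the chain rule, each data gate can be replaced by an ordinary circuit of size $S^C$. Apply Lemma 2.2. The bound on the loss follows from (2.2) and the definition of the trace norm. ∎

In particular, for networks of size $n\ge S^C$, the best approximation term in the Céa lemma of [7] is at most $C(\log n)^{-c}$. Both constants are independent of $d$.

## 5 Error estimates for parametric problems

The parametric rate in [7] assumes joint Sobolev smoothness in the parameter and in space, and it separates the cases $p<2$ and $p>2$. Since our random choices do not depend on the data, we need neither restriction.

**Theorem 5.1.** *Let $1<p^-\le p^+<\infty$, and let $\nu$ be a probability measure on $[p^-,p^+]\times[-1,1]^m$. Suppose that $F(\mu,x)$ and $G(\mu,x)$ are tanh networks of size at most $S$ whose sections belong to $\mathcal D(d,S)$ for every $\mu\in[-1,1]^m$. For $0<\varepsilon<1/2$, there is a tanh network $v(p,\mu,x)$ of size at most $\exp(\varepsilon^{-C})S^C$, with $C=C(p^-,p^+)$, such that*
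$$\|v(p,\mu,\cdot)-u^*_{p,\mu}\|_{W^{1,p}(\Omega)}\le\varepsilon$$
*for all $(p,\mu)$ outside a set of $\nu$-measure at most $\varepsilon$.*

*Proof.* The step sizes, tolerances and sample sizes in Sections 3 and 4 are subject to inequalities with locally uniform constants. We may therefore choose them, and the random samples, simultaneously for all $p\in[p^-,p^+]$.

The exponent then enters only through $m_p$ and the coefficients in (2.4). These are Lipschitz functions of $p$, with constants at most $C$ and $M^C$, respectively. Approximating them by sums of the form (2.4) makes $p$ an input, while preserving the bounds for $\widehat b$, $\widehat{\phi_p}$ and $\widehat{\phi_{p'}}$.

Use accuracy $\varepsilon/2$. For each $(p,\mu)$, the circuit fails with probability at most $\varepsilon/2$. By Fubini's theorem, some realization fails on a set of $\nu$-measure at most $\varepsilon/2$. Convert it into a network as in Corollary 4.5. ∎

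## 6 Lower bounds for $p\ne2$

In this section $p\ne2$ and $G=0$. A *method with $Q$ evaluations* is a measurable randomized procedure that, given $x\in\Omega$, evaluates $F$ at no more than $Q$ adaptively chosen points and returns a number $v(x)$. All other computation is free. This includes the circuits above, as well as any training procedure that reads the data at $Q$ points.

### 6.1 Reduction to a graph problem

Associate with each vertex $y$ of the hypercube graph on $\{-1,1\}^d$ the orthant $O_y=\{x:0<y_ix_i<1\text{ for all }i\}$. Here $dx$ denotes unnormalized Lebesgue measure.

A *resistor graph* consists of some hypercube edges and one ground edge at every vertex. The edges have conductances $c_e\in[d^{-2},1]$ and loads $f_e\in[0,1]$, and only ground edges carry loads. Write $(\partial\psi)_e=\psi_y-\psi_{y'}$ on an oriented edge $yy'$, and $(\partial\psi)_e=\psi_y$ on the ground edge at $y$. The *potential* $U$ minimizes $I(\partial\psi)$, where
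$$I(z)=2^{-d}\sum_e\Big(\frac{c_e}p|z_e|^p-f_ez_e\Big).$$
Truncation shows that
$$0\le U_y\le\max_e(f_e/c_e)^{1/(p-1)}\le d^C.\tag{6.1}$$

**Lemma 6.1.** *For large $d$, there are $\delta\ge d^{-C}$ and cubes $K_y\subset O_y$ of volume at least $1/2$ with the following property. For every resistor graph, there are data $(F,0)\in\mathcal D(d,d^C)$ and a function $u_0$ such that*
$$2^{-d}\sum_y\int_{K_y}|u^*-u_0-\delta U_y|\,dx\le\delta d^{-3}.$$
*On $O_y$, both $F$ and $u_0$ are determined by the edges at $y$, with their conductances and loads.*

*Proof.* We take $\gamma=d^{-A_1}$ and $\delta=d^{-A_2}$. Call a quantity *negligible* if it can be made smaller than any prescribed power of $1/d$ by choosing first $A_1$ and then $A_2$ large.

*Step 1: geometry.* Let $h=d^{-2}$ and $K_y=\{x:h/2<y_ix_i<1-h\text{ for all }i\}$. Put
$$(\gamma_1,\gamma_2)=\begin{cases}(\gamma,1/2),&p>2,\\(h,\gamma),&p<2,\end{cases}\qquad \Gamma=\gamma_2\gamma_1^{1-p}.$$
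For each edge $e$, join the corresponding cubes by a box of length $h$, called a bridge. For a ground edge, the bridge joins the cube to $\partial\Omega$ in the first coordinate direction. The cross-section has measure $c_e\gamma_2$, stays at distance at least $h$ from the rim of the face, and has all sides but one equal to $1-4h$.

The *resistor* $R_e$ is a portion of the bridge of length $\gamma_1$. It is central for a hypercube edge and adjacent to $\partial\Omega$ for a ground edge. Let $N$ be the union of the cubes and the remaining portions of the bridges. Let $Z$ be the complement of $N$ and the resistors.

*Step 2: data.* Set $E=N$ if $p>2$ and $E=Z$ if $p<2$. On $O_y$, let $u_0$ be the $\ell^\infty$-distance to the complement of $E\cap O_y$. This is a continuous selection of $0$ and $O(d^2)$ functions of the form $\pm x_i+\text{const}$. Hence $|\nabla u_0|=1_E$ almost everywhere, and in each orthant $\nabla u_0$ is constant on the cells cut out by $d^C$ hyperplanes.

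Let $n_e$ be the axial unit vector of the bridge, pointing toward the first vertex of $e$. Define
$$z_e(\psi)=\frac1{c_e\gamma_2}\int_{R_e}n_e\cdot\nabla\psi\,dx,\qquad F_1=\sum_e\frac{f_e}{c_e}\gamma_1^{1-p}\,n_e1_{R_e}.$$
For the moment take $F=\nabla u_0+\delta^{p-1}F_1$, which satisfies $|F|\le1$ for small $\delta$. Its solution is $u_0+\delta\psi^*$, where $\psi^*$ minimizes
$$\mathcal I(\psi)=\frac{2^{-d}}\Gamma\int_\Omega\big(W(x,\nabla\psi)-F_1\cdot\nabla\psi\big)dx,\qquad W(x,e)=\delta^{-p}\mathcal B_p(\nabla u_0+\delta e,\nabla u_0),$$
over $W_0^{1,p}(\Omega)$. Outside $E$, we have $W=|e|^p/p$. On $E$, (2.1) gives
$$W\ge c\delta^{2-p}|e|^2\quad(p>2),\qquad W\le C\delta^{2-p}|e|^2\quad(p<2).$$
Jensen's inequality on the resistors yields
$$\mathcal I(\psi)\ge I(z(\psi))+\frac{2^{-d}}\Gamma\int_NW(x,\nabla\psi)\,dx.\tag{6.2}$$

*Step 3: a competitor.* Start with a $d^C$-Lipschitz function equal to $U_y$ on $K_y$ and to zero on $\partial\Omega$. In each bridge, replace it by the axial function with the same end values that is affine on $R_e$ and constant on the other portions. Interpolate in a transverse collar of width $\sqrt\gamma$ if $p>2$, and of width $h$ if $p<2$.

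The resistors contribute exactly $I(\partial U)$ to $\mathcal I$, and $N$ contributes zero. If $p<2$, then $Z$ contributes at most $d^C\gamma^{-1}\delta^{2-p}$. If $p>2$, the gradient on $Z$ is at most $d^C\gamma^{-1/2}$, except on a set of relative measure $d^C\gamma^{3/2}$ where it is at most $d^C/\gamma$. The contribution of $Z$ is then at most $d^C(\gamma^{p/2-1}+\gamma^{1/2})$. In both cases,
$$\mathcal I(\psi^*)\le I(\partial U)+\text{negligible}.\tag{6.3}$$

*Step 4: identification.* Since $I\ge-d^C$ and $I(\partial U)\le0$, (6.2) and (6.3) give, with $q=\min\{p,2\}$,
$$\|1_N\nabla\psi^*\|_q^q\le\begin{cases}d^C\Gamma\delta^{p-2},&p>2,\\ d^C\gamma,&p<2.\end{cases}\tag{6.4}$$
Let $\overline\psi_y$ be the mean of $\psi^*$ on $K_y$. Interpolate affinely between $K_y$ and the end of a bridge lying on its face. The intermediate boxes have volume at least $ct\max\{t,c_e\gamma_2\}$, for $0<t<1$. The two means therefore differ by at most
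$$C\sqrt d\,\Big(\int_{K_y}|\nabla\psi^*|^qdx\Big)^{1/q}\int_0^1\big(t\max\{t,c_e\gamma_2\}\big)^{-1/q}dt.$$
The last integral is at most $d^C$ if $p>2$, and at most $d^C\gamma^{1-2/p}$ if $p<2$. For $p>2$, the change of the cross-sectional mean along a remaining portion of a bridge is at most $d^C$ times the $L^2(dx)$ norm of $\nabla\psi^*$ there.

It follows from (6.4) that $2^{-d}\sum_e|z_e(\psi^*)-(\partial\overline\psi)_e|$ is negligible. For $p<2$, the bound is $d^C\gamma^{1-1/p}$.

The currents $c_e\phi_p((\partial U)_e)-f_e$ are bounded by $d^C$ and orthogonal to the range of $\partial$. Expanding $I$ at $\partial U$ in (6.2) and using (6.3), we find that
$$2^{-d}\sum_ec_e\,\mathcal B_p\big(z_e(\psi^*),(\partial U)_e\big)$$
is negligible. By (2.1) and (6.1), so is $2^{-d}\sum_e|z_e(\psi^*)-(\partial U)_e|$. The ground edges then show that $2^{-d}\sum_y|\overline\psi_y-U_y|$ is negligible. The Poincaré inequality on $K_y$ and (6.4) give the same conclusion for $2^{-d}\sum_y\int_{K_y}|\psi^*-U_y|\,dx$.

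*Step 5: smoothing.* Fix $\gamma$ and $\delta$. In each orthant, multiply $F$ by $\min\{1,S\operatorname{dist}(x,\mathcal H)\}$, where $\mathcal H$ consists of the faces of the orthant and the $d^C$ hyperplanes across which $F$ may jump. The new field is $S$-Lipschitz, and it differs from $F$ on a set of relative measure at most $d^C/S$.

Testing the two equations with the difference of their solutions and using (2.2), we see that the solution changes by at most $C(d^C/S)^c$ in $L^1$. A sufficiently large fixed power $S$ of $d$ completes the proof. ∎

### 6.2 A random graph with hidden types

We now give the vertices hidden types, arranged in a comb whose spine has length $n$. The potential will extend over a fixed fraction of the spine. The information that a method can collect will decay on a much shorter scale $1/\theta$.

For large $n$, put
$$(\ell,\beta)=\begin{cases}(1,\ n^{-p}/8),&p<2,\\(\lceil n^{p'}\rceil,\ 1/8),&p>2,\end{cases}\qquad \theta=\frac12\sqrt{\frac\beta\ell},\qquad\vartheta=\frac{\beta}{16\ell^2}.$$
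The two properties that we need are
$$\beta\ell^{1-p}\le n^{-p}/8,\qquad \theta n\ge c\,n^{1-\min\{p,p'\}/2}.\tag{6.5}$$
The last exponent is positive because $p\ne2$.

**Types.** Let $\mathcal T=\{0,\dots,n-1\}\times\{0,\dots,\ell-1\}$ and $o=(0,0)$. Add a type $*$, identified with $(n,0)$ and with every $(i,\ell)$. The comb has conductance $1/8$ between $(i,0)$ and $(i+1,0)$, and conductance $\beta$ between $(i,j)$ and $(i,j+1)$. Denote these conductances by $\mathsf c(s,s')$, adding parallel ones.

Let $\kappa=n^{-A}$, with $A=A(p)$ so large that $10\kappa|\mathcal T|^2\le\min\{\vartheta,n^{1-p}\}$. Define
$$\lambda(s)=\mathsf c(s,*)+\kappa,\qquad \Psi(i,j)=e^{-\theta i}\Big(1-\frac j{4\ell}-\frac{j^2}{4\ell^2}\Big).$$
Order $\mathcal T$ so that $\Psi$ is nonincreasing, and write $s\wedge s'$ for the earlier of two types. For distinct $s,s'\in\mathcal T$, set
$$\mathsf P(s,s')=\mathsf c(s,s')+\kappa\lambda(s\wedge s'),\qquad \mathsf P(s,*)=\lambda(s),\qquad \mathsf P(*,s)=\kappa\lambda(s).$$
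Choose the diagonal so that $\mathsf P$ is stochastic. The added terms are the decoys: they give each type the same access to earlier types as $*$ has.

The matrix $\mathsf P$ is reversible for the probability distribution $\mathsf m$ with $\mathsf m(s)=\mathsf m_0$ on $\mathcal T$ and $\mathsf m(*)=\mathsf m_0/\kappa$. Here $\kappa/2\le\mathsf m_0\le\kappa$. With $\omega=\mathsf m_0/2$, define a second stochastic matrix
$$\mathsf P_0(s,s')=\frac{\mathsf m(s')-\omega\mathsf P(s,s')}{1-\omega}.$$
Both matrices $\mathsf P'\in\{\mathsf P,\mathsf P_0\}$ satisfy $\mathsf P'(*,\cdot)\ge\kappa^2$. We claim that they also satisfy
$$\sum_{s'\in\mathcal T}|\mathsf P'(s,s')-\mathsf P'(*,s')|\,\Psi(s')\le(1-\vartheta)\,\mathsf P'(*,*)\,\Psi(s)\qquad(s\in\mathcal T\setminus\{o\}).\tag{6.6}$$

Indeed, put $\Psi(*)=0$. At $s=(i,j)\ne o$, the comb Laplacian $\sum_{s'}\mathsf c(s,s')(\Psi(s')-\Psi(s))$ is at most
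$$-\frac{\beta}{2\ell^2}\Psi(s)\quad(j\ge1),\qquad\Big(\frac{\cosh\theta-1}4-\frac\beta{4\ell}\Big)\Psi(s)\quad(j=0).$$
Both expressions are at most $-2\vartheta\Psi(s)$. In (6.6), the decoy term cancels $\mathsf P(*,s')$ when $s'$ precedes $s$, and contributes at most $\kappa\Psi(s)$ otherwise. For $\mathsf P$, the left side is therefore at most $(1-2\vartheta+\kappa|\mathcal T|)\Psi(s)$. For $\mathsf P_0$, it is smaller by the factor $\omega/(1-\omega)$. Since $\mathsf P'(*,*)\ge1-2\kappa|\mathcal T|$, the claim follows.

**The host graph.** Let $r=\lceil\vartheta^{-1}(\theta n+1)\rceil$, let $k_0$ be a sufficiently large fixed integer power of $n$, and set $d=256rk_0^2\le n^C$. The hypercube has a subgraph $\mathcal G$ with at least $2^d$ edges, no cycles of length at most $2r$, and all nonzero degrees at least $k_0$.

To see this, retain each edge with probability $8k_0/d$. The expected number of edges is $4k_02^d$. At most $(2jd)^j$ closed walks of length $2j$ start at a given vertex. The expected number of short cycles is thus at most
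$$2^d\sum_{j=2}^r(128rk_0^2/d)^j\le2^d.$$
In a suitable realization, deleting one edge from each short cycle leaves at least $3k_02^d$ edges. Repeatedly deleting the edges at vertices of degree below $k_0$ removes at most $k_02^d$ more. Fix the resulting graph.

**The random instance.** Give the vertices independent types $s_y$ with law $\mathsf m$. Given the types, declare each edge $yy'$ of $\mathcal G$ *open*, independently, with the symmetric probability $\omega\mathsf P(s_y,s_{y'})/\mathsf m(s_{y'})$. Call $y$ *marked* if $s_y=o$.

The resistor graph consists of the open edges, each with conductance $1/d$. The ground edge at $y$ has conductance $\omega\kappa\deg_{\mathcal G}(y)/d$. Its load is $\omega\deg_{\mathcal G}(y)/d$ if $y$ is marked, and zero otherwise. At isolated vertices of $\mathcal G$, we use conductance one instead. By (6.1),
$$0\le U\le M:=\kappa^{-1/(p-1)}.$$

In what follows, $(y,y')$ is a uniformly chosen oriented edge of $\mathcal G$, independent of the instance. We write $\overline U(s)=\mathbb E[U_y\mid s_y=s]$.

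**Proposition 6.2.** *There is $c_0=c_0(p)>0$ such that, for large $n$, the type $s_0=(\lfloor c_0n\rfloor,0)$ satisfies $\overline U(s_0)-\overline U(*)\ge1$.*

*Proof.* For $\psi$ vanishing at isolated vertices, the expectation of $I(\partial\psi)$ is a fixed positive multiple of $\frac1p\mathcal Q(\psi)-\mathbb E[\psi_y\mid s_y=o]$, where
$$\mathcal Q(\psi)=\frac{\mathbb E\big[1_{\{yy'\text{ open}\}}|\psi_y-\psi_{y'}|^p\big]}{2\omega\mathsf m_0}+\frac\kappa{\mathsf m_0}\mathbb E|\psi_y|^p.$$
Let $\psi$ equal $(1-i/n)(1-j/\ell)$ at nonisolated vertices of type $(i,j)$, and zero elsewhere. By (6.5),
$$\mathcal Q(\psi)\le\tfrac18n^{1-p}+n\beta\ell^{1-p}+3\kappa|\mathcal T|^2\le n^{1-p}.$$
Testing the equation for $U$ with $U$ gives $\mathcal Q(U)=\overline U(o)=:H$. Comparison with $n\psi$ gives $-H/p'\le-n/p'$, so $H\ge n$. The second term of $\mathcal Q$ gives $\overline U(*)\le H^{1/p}\le H/4$.

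Let $a_i$ be the mean of $U_y-U_{y'}$, given that $yy'$ is open with types $(i,0)$ and $(i+1,0)$. Jensen's inequality gives $\sum_i|a_i|^p\le8H$. For small $c_0$, therefore,
$$\sum_{i<\lfloor c_0n\rfloor}|a_i|\le(c_0n)^{1/p'}(8H)^{1/p}\le H/4.$$

Given $y$ and its type on the spine, the number of open edges from $y$ to a specified adjacent spine type is binomial, with mean at least $k_0\omega/8$. Conditioning on $yy'$ being such an edge weights the expectation by this number divided by its mean. It therefore changes the mean of $U_y$ by at most $M(8/(k_0\omega))^{1/2}\le1/8$. The same holds for $U_{y'}$.

Thus $|\overline U(i,0)-\overline U(i+1,0)-a_i|\le1/4$. Summing gives $\overline U(s_0)\ge H-H/4-n/4\ge H/2$, which proves the assertion. ∎

An *inspection* of a vertex reveals whether it is marked and which of its edges are open.

**Proposition 6.3.** *Fix a vertex $y$ and an adaptive procedure making at most $Q'$ inspections. Its output laws, conditioned on $s_y=s_0$ and on $s_y=*$, have total variation distance at most*
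$$\kappa^{-2}(1+dQ')^q\,\Psi(s_0),\qquad q=1+\log(1+\kappa^{-2}).$$

*Proof.* Fix the random seed. Reveal, in addition, the types of all vertices at distance at least $r$ from $y$ in $\mathcal G$. The probability of a transcript is the probability that the instance agrees with the answers recorded in it.

Fix a transcript of positive probability. Within the ball of radius $r$, the inspected edges connected to $y$, whether open or closed, form a tree with at most $1+dQ'$ vertices. All observations outside this tree contribute a factor independent of $s_y$.

For a vertex $x$ of the tree, let $t_x$ be the size of its subtree. Let $L_x(s)$ be the likelihood of the observations there, given $s_x=s$. At depth $r$, it is an indicator function. At smaller depths, up to a constant factor,
$$L_x=\chi_x\prod_{x'\text{ child of }x}\mathsf P'L_{x'}.$$
Here $\mathsf P'=\mathsf P$ for an open edge and $\mathsf P'=\mathsf P_0$ for a closed edge. The function $\chi_x$ is $1$, $1_{\{o\}}$ or $1-1_{\{o\}}$, according to what is known about the mark.

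Put
$$[L]=\max\{L(*),\kappa^2\max L\},\qquad A_k=\kappa^{-2}\max\{1,\,2e^{\theta n}(1-\vartheta)^{r-k}\}.$$
Then $\mathsf P'L(*)\ge\mathsf P'(*,*)[L]$, $(1-\vartheta)A_{k+1}\le A_k$, and $A_0=\kappa^{-2}$. We prove, from the leaves upward, that a vertex $x$ at depth $k$ satisfies
$$|L_x(s)-L_x(*)|\le X\,[L_x],\qquad X=t_x^qA_k\Psi(s),\quad s\in\mathcal T.\tag{6.7}$$

This is automatic if $X\ge\kappa^{-2}$, which includes the cases $s=o$ and $k=r$. Suppose that $X<\kappa^{-2}$. If $x$ is known to be marked, both likelihoods vanish. Otherwise, (6.6) and the induction hypothesis give, for every child $x'$,
$$\Big|\frac{\mathsf P'L_{x'}(s)}{\mathsf P'L_{x'}(*)}-1\Big|\le(t_{x'}/t_x)^qX.$$
On $(0,\kappa^{-2}]$, the derivative of $\log\log(1+X)$ with respect to $\log X$ is at least $1/q$. Hence $1+u^qX\le(1+X)^u$ for $0\le u\le1$. Since $\sum_{x'}t_{x'}\le t_x$, we obtain
$$\Big|\frac{L_x(s)}{L_x(*)}-1\Big|\le\prod_{x'}\big(1+(t_{x'}/t_x)^qX\big)-1\le X.\tag{6.8}$$
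This proves (6.7).

We may assume that the asserted bound is less than one. For every transcript, either both root likelihoods vanish or (6.8) applies with $s=s_0$. Summing over transcripts completes the proof. ∎

### 6.3 The cost of accuracy

**Theorem 6.4.** *Let $1<p<\infty$ and $p\ne2$. There is $c=c(p)>0$ such that, for every sufficiently small $\varepsilon$, the following holds in some dimension $d\le1/\varepsilon$. If a method with $Q$ evaluations satisfies*
$$\mathbb P\big(\|v-u^*\|_1\le\varepsilon\big)\ge2/3\qquad\text{for every }(F,0)\in\mathcal D(d,1/\varepsilon),$$
*then $Q\ge\exp(\varepsilon^{-c})$.*

*Proof.* Replace $v$ by the pointwise median of an odd number $k\asymp\log(1/\varepsilon)$ of independent runs. With probability at least $1-\varepsilon$, most runs succeed, and the $L^1$ error of the median is then at most $k\varepsilon$.

Take $n=\lfloor\varepsilon^{-c_1}\rfloor$ and apply Lemma 6.1 to the random instance. For small $c_1=c_1(p)$, the data belong to $\mathcal D(d,1/\varepsilon)$. Choose $y$ as in Proposition 6.2 and $x$ uniformly in $K_y$. Let $\widehat U$ be $(v(x)-u_0(x))/\delta$, truncated to $[0,M]$. By the locality statement in Lemma 6.1, computing $\widehat U$ requires at most $kQ+1$ inspections.

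The point $x$ has density at most $d$ with respect to normalized measure on $\Omega$. Every type has probability at least $\mathsf m_0\ge1/d$. Consequently, for every type $s$,
$$\mathbb E\big[|\widehat U-U_y|\mid s_y=s\big]\le d^2\big(d^{-3}+k\varepsilon/\delta\big)+dM\varepsilon\le\tfrac14,$$
after decreasing $c_1$ if necessary. By Proposition 6.2, the conditional means of $\widehat U$ for the types $s_0$ and $*$ differ by at least $1/2$. Proposition 6.3 then gives
$$\tfrac12\le M\kappa^{-2}\big(1+d(kQ+1)\big)^q\,e^{-\theta\lfloor c_0n\rfloor}.$$
Here $q\le C\log n$, and $M$, $\kappa^{-1}$, $d$ and $k$ are at most $n^C$. By (6.5),
$$\log(Q+1)\ge \frac{c\,n^{1-\min\{p,p'\}/2}}{\log n}-C\log n.$$
This proves the theorem. ∎

Combining Theorems 4.4 and 6.4 gives the following dichotomy.

**Corollary 6.5.** *Let $Q_p(\varepsilon)$ be the least number of evaluations that achieves error $\varepsilon$, with probability at least $2/3$, for all $d\le1/\varepsilon$ and all $(F,0)\in\mathcal D(d,1/\varepsilon)$. The error may be measured in either $L^1$ or $W^{1,p}$. For sufficiently small $\varepsilon$,*
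$$Q_2(\varepsilon)\le\varepsilon^{-C},\qquad \exp(\varepsilon^{-c})\le Q_p(\varepsilon)\le\exp(\varepsilon^{-C})\quad(p\ne2).$$

## 7 Conclusion

For bounded Lipschitz network data on the cube, solutions of the $p$-Laplace equation can be approximated in the normalized energy norm by networks whose size is a fixed power of the dimension and the data size, times a factor depending only on $p$ and the accuracy. The dual residual of [7] supplies the descent direction behind this result. Among methods based on evaluations, that factor can be taken polynomial in $1/\varepsilon$ exactly when $p=2$.

It remains open to find the precise power of $1/\varepsilon$ in Corollary 6.5, to treat domains on which reflection is unavailable, and to decide whether training with the loss $\mathcal L$ finds networks of the size constructed here.
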